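# Soft Enclosing Neighborhoods and a Distribution-Free Maximal Inequality for Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract—** Enclosing a test point in the convex hull of its neighbors bounds the variance of local linear regression, but does not by itself bound the bias. This paper controls both for every distribution of the inputs. A *soft neighborhood* is a compactly supported weight function with a Dini modulus of continuity. We prove that the supremum of the local polynomial fits over all soft neighborhoods with a given modulus is bounded on $L^2(\mu)$, uniformly over finite measures $\mu$ on $\mathbb R^d$. This extends the Lebesgue–Besicovitch differentiation theorem from averages to least-squares fits. Combined with enclosure, it gives a finite-sample risk bound that holds however the neighborhoods are selected. It also gives universal consistency for Dini radial kernels with arbitrary data-driven local radii, provided the radii shrink uniformly, the leverage tends to zero, and fits of leverage above two are discarded. The Dini condition is sharp for concave radial kernels in dimension at least two and degree at least one. In particular, unweighted local linear fits of an indicator function on shrinking discs can be unbounded at most test points.

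**Index Terms—** Adaptive bandwidth, convex hull, differentiation of measures, local linear regression, maximal inequality, universal consistency.

ADAPTIVE local regression lets each test point have a neighborhood of its own size. Gupta, Garcia, and Chin [1] proposed choosing neighbors whose convex hull contains the test point. They proved that the linear fit on such an *enclosing neighborhood* has variance no larger than that of the noise. Their theorem takes the underlying function to be affine, and they left the effect on the bias open.

For local *averages*, the bias has a classical theory that needs no density and no smoothness. Stone's lemma [2] limits the influence of any set of training samples. Besicovitch's theorem [3] shows that averages over shrinking balls recover an integrable function almost everywhere, for any finite measure. Both arguments rely on nonnegative weights. A linear fit has weights of both signs, and their total absolute mass can be arbitrarily large even when the test point is enclosed.

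We develop the corresponding theory for polynomial fits of any fixed degree. The outcome depends on how the weights vanish at the edge of the neighborhood. With a Dini-continuous taper, such as the tricube weights of LOESS [4], no choice of neighborhoods can amplify the outputs by more than a constant factor in mean square. With a hard edge, in dimension two or more, adaptive local linear regression can diverge on noiseless data, although its neighborhoods shrink, enclose the test point, and have vanishing leverage.

Section I fixes the notation. Section II reviews earlier work, defines soft neighborhoods, and states the maximal inequality. Section III applies it to prediction, and Section IV determines how much tapering is necessary. A discussion follows, and the proofs are in the appendices.

## I. LOCAL POLYNOMIAL REGRESSION

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $m$, and let $D=\dim\mathcal P$. Local linear regression is the case $m=1$. A neighborhood of a test point $g$ is described by a weight function $K:\mathbb R^d\to[0,1]$ with $K(g)=1$. Given training pairs $(x_i,y_i)$, the estimate is $\hat y_K(g)=\hat p(g)$, where

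$$\hat p\in\arg\min_{p\in\mathcal P}\sum_{i=1}^n K(x_i)\,(y_i-p(x_i))^2 .$$

The *leverage* of the test point is

$$\ell_K(g)=\sup\Big\{p(g)^2:\ p\in\mathcal P,\ \sum_i K(x_i)p(x_i)^2\le 1\Big\}.$$

When it is finite, some $q\in\mathcal P$ satisfies $\sum_iK(x_i)q(x_i)p(x_i)=p(g)$ for all $p\in\mathcal P$. The estimate is then unique and equals $\sum_i w_iy_i$, with $w_i=K(x_i)q(x_i)$. Moreover,

$$\sum_i w_i^2\le\sum_iK(x_i)q(x_i)^2=q(g)=\ell_K(g). \tag{1}$$

Suppose $m=1$ and $g$ lies in the convex hull of training points of weight at least $c$. Then $p(g)^2\le p(x_i)^2$ at one of these points, so $\ell_K(g)\le1/c$. For $c=1$, this and (1) give the variance bound of [1]. The sum $\sum_i|w_i|$ can nevertheless be of order $\sqrt n$. For an example on the line, take $g=1$, one sample at $2$, and the others split evenly between $\pm n^{-1/2}$.

We also need fits with respect to a finite Borel measure $\mu$. For $f\in L^2(\mu)$ and compactly supported $K$, let $T_Kf(g)=p(g)$, where $p\in\mathcal P$ minimizes $\int(f-p)^2K\,d\mu$. This value is unique if $g$ is in the support of $\mu$ and $K$ is positive near $g$.

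## II. SOFT NEIGHBORHOODS

Distribution-free results for local averages go back to Stone [2] and Devroye [5]. See [6] for a survey and [7] for recent work in metric spaces. The standard analyses of local polynomial fits instead assume a regular density on Euclidean space [8] or on a manifold [9]. So does the work on consistency uniformly over the bandwidth [10]. Without such assumptions, the plain local polynomial kernel estimate is not universally consistent [6]. Stone [2] obtained consistency by trimming the local linear weights. Kohler [11] obtained it for a global bandwidth by constraining the coefficients.

The closest earlier result comes from harmonic analysis. Culiuc and Treil [12] proved a Carleson embedding theorem for arbitrary matrix weights, which yields a Doob-type maximal inequality [13]. In the present language, it controls least-squares fits on the cells of one nested sequence of partitions. Neighborhoods centered at different test points overlap without being nested, and signed weights prevent comparing them with cells by domination. Indeed, the dyadic inequality fails when bounded multipliers are inserted into its averages [14]. To our knowledge, no inequality of this kind was known for overlapping neighborhoods with $m\ge1$.

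Fix $\rho\in(0,1)$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ satisfying the *Dini condition*

$$|\omega|:=\int_0^1\frac{\omega(t)}{t}\,dt<\infty .$$

Write $B(g,r)$ for the open ball. A weight function $K$ with $K(g)=1$ is a *soft neighborhood of $g$ with radius $r$* if $K\ge1/2$ on $B(g,\rho r)$, $K=0$ outside $B(g,r)$, and

$$|K(x)-K(x')|\le\omega(\|x-x'\|/r)\qquad\text{for all }x\ne x'.$$

Throughout, $C$ denotes constants that depend only on $d$, $m$, and $\rho$.

***Theorem 1 (Maximal Inequality):*** For every finite Borel measure $\mu$ on $\mathbb R^d$ and every $f\in L^2(\mu)$,

$$\int\sup_K|T_Kf(g)|^2\,d\mu(g)\le C(1+|\omega|)\int f^2\,d\mu, \tag{2}$$

where the supremum is over all soft neighborhoods of $g$, of all radii. Moreover, the supremum of $|T_Kf(g)-f(g)|$ over soft neighborhoods of radius at most $\delta$ tends to zero as $\delta\to0$, both $\mu$-almost everywhere and in $L^2(\mu)$.

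Appendix A contains the proof. It borrows from [12] the device of regularizing the Gram matrix and then removing the regularization by polynomial extrapolation. In place of the tree structure used there, it shows that suitable residuals at different scales are almost orthogonal. This step is modeled on the exact orthogonality of recursive residuals in linear regression [15].

For a counting measure, (2) is a statement about matrices. The smoother matrix that maps the outputs to the fitted values has spectral norm at most $C\sqrt{1+|\omega|}$, for every design and every assignment of soft neighborhoods to its points.

Three families of examples follow.

### A. Radial Neighborhoods

A *profile* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\kappa=0$ on $[1,\infty)$. It defines the neighborhoods

$$K_r(x)=\kappa(\|x-g\|/r). \tag{3}$$

These are soft, for a suitable $\rho$, whenever $\kappa$ has a Dini modulus of continuity. The triangular, Epanechnikov, and tricube profiles all qualify.

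### B. Adaptive Metrics

The norm in (3) may be replaced by an ellipsoidal norm chosen separately at each test point, provided the eccentricities are uniformly bounded.

### C. Soft Enclosing Neighborhoods

Take any of the enclosing neighborhoods of [1], and let its members lie within distance $R>0$ of $g$. Give weight one to all points within that distance, and let the weight fall linearly to zero at distance $(1+\theta)R$, where $0<\theta\le1$. This neighborhood is soft with $\rho=1/2$ and $\omega(t)=\min(1,2t/\theta)$, so $|\omega|=1+\ln(2/\theta)$. A thin taper therefore costs only a logarithm. For $m=1$, the leverage is at most one whenever $g$ is in the convex hull of the training inputs.

## III. PREDICTION WITH ADAPTIVE NEIGHBORHOODS

Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$. The pair with index zero is the test pair and is not used in the fit. Let $f(x)=E[Y\mid X=x]$. Nothing is assumed about the distribution of $X$.

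### A. A Finite-Sample Bound

Partition $\mathbb R^d$ into cubes $Q$ of side $\delta$, and let $3Q$ be the concentric cube of side $3\delta$. Define the local approximation error

$$e_\delta(Y)=\sum_Q\min_{p\in\mathcal P}E\big[(Y-p(X))^2\,\mathbf 1\{X\in3Q\}\big].$$

***Theorem 2:*** For every $n$ and every $L>0$,

$$E\sup_K\,(Y_0-\hat y_K(X_0))^2\le C(1+|\omega|)(1+L)^2\,EY^2, \tag{4}$$

where the supremum is over the soft neighborhoods of $X_0$ with leverage at most $L$, and is zero if there are none. If the radii are restricted to be at most $\delta$, then $EY^2$ may be replaced by $e_\delta(Y)$.

See Appendix B for the proof. This theorem plays the role of Stone's lemma for polynomial fits. The supremum is inside the expectation, so the neighborhood may be chosen after seeing all the data.

Applied to the outputs $f(X_i)$, Theorem 2 gives the bias bound that accompanies the variance bound of [1]. On soft enclosing neighborhoods of radius at most $\delta$, the integrated squared bias over the enclosed test points is at most $C(1+|\omega|)e_\delta(f(X))$. This holds for every square-integrable $f$.

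### B. Universal Consistency

Fix a profile $\kappa$. A *radius rule* $R_n$ is any measurable function of the test point and the $n$ training pairs, outputs included. Let $f_n(g)$ be the estimate on the neighborhood (3) of radius $R_n(g)$ if its leverage is at most two, and let $f_n(g)=0$ otherwise. For $m=1$, the second case never occurs when points of weight at least $1/2$ enclose $g$.

***Theorem 3:*** Let $\kappa$ have a Dini modulus of continuity. Suppose that

(a) $0<R_n\le\delta_n$ for some numbers $\delta_n\to0$;

(b) the leverage of $X_0$ at radius $R_n(X_0)$ tends to zero in probability.

Then $E(f_n(X_0)-f(X_0))^2\to0$. Condition (b) holds for every distribution if $R_n\ge h_n$ for some numbers $h_n$ with $nh_n^d\to\infty$.

The proof is in Appendix C. Thus every method of choosing a radius in $[h_n,\delta_n]$ is universally consistent, whether it uses enclosure, local cross validation, or anything else.

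For $m=1$, enclosure can also replace the lower limit $h_n$. Let $k_n\to\infty$, $\delta_n\to0$, and $n\delta_n^d\to\infty$. Use a radius at most $\delta_n$ at which the points of weight at least $1/2$ contain $k_n$ disjoint sets that each enclose $g$, and use $\delta_n$ if there is no such radius. In the first case the leverage is at most $2/k_n$, so (b) holds again.

## IV. EDGES OF NEIGHBORHOODS

Unweighted regression on a ball corresponds to the profile $\kappa=1$ on $[0,1)$. For $m=0$, Besicovitch's theorem covers this case. The next theorem shows that it has no analog for higher degrees when $d\ge2$.

***Theorem 4 (Sharpness of the Dini Condition):*** Let $d\ge2$ and $m\ge1$, and let the profile $\kappa$ be concave on $[0,1)$. If

$$\int_0^1\frac{\kappa(u)}{1-u}\,du \tag{5}$$

is finite, the neighborhoods (3) are soft and Theorems 1–3 apply. If it is infinite, then for every $\varepsilon\in(0,1/2)$ there are a compactly supported probability measure $\mu$ and a Borel set $A$ with $\mu(A)\le\varepsilon$ such that the following hold for $f=\mathbf 1_A$.

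1) For $\mu$-almost every $g\notin A$, $\ \limsup_{r\to0}T_{K_r}f(g)=\infty$.

2) For $X\sim\mu$ and $Y=f(X)$, there is a radius rule, depending only on $n$ and the test point, that satisfies (a) and (b). With probability tending to one, training points of weight at least $1/2$ enclose $X_0$. Nevertheless, $f_n(X_0)\to\infty$ in probability on the event $X_0\notin A$.

Appendix D gives the construction. Part 2) also concerns classification. The labels are binary and the Bayes error is zero, yet thresholding $f_n$ at $1/2$ has error at least $1-\varepsilon-o(1)$.

The construction uses many discs that share one point with label one. Each disc also contains, just inside its edge, a heavy cluster that no other disc contains. That cluster fixes the shape of the fitted polynomial, and the shared point fixes its amplitude. One point can then control the fit at arbitrarily many centers. A Dini taper prevents this because the weights that these discs give to the shared point are summable.

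## V. DISCUSSION

Enclosure and tapering do different jobs. Tapering bounds the in-sample fit, simultaneously over all choices of neighborhood. Enclosure bounds the leverage, which controls the noise as in [1] and also carries the in-sample bound over to a new test point. Together they control both bias and variance without trimming the weights or constraining the coefficients.

Some questions remain. The measure in Theorem 4 is singular and its radii are designed for it, so that theorem does not decide the consistency of the three particular rules in [1]. We have not determined whether (2) holds for hard edges on the line. The constants in the proofs grow rapidly with $d$ and $m$, and we have not tried to optimize them.

## APPENDIX A: PROOF OF THEOREM 1

Norms of functions are in $L^2(\mu)$. A soft neighborhood is specified by its center, its radius, and a shape from a compact set of continuous functions. The fit is a Borel function of these parameters. Its supremum is therefore universally measurable and has measurable near-maximizers [16, Props. 7.47 and 7.50].

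By monotone convergence, it suffices to fix a measurable choice $g\mapsto K_g$ whose radii $r(g)$ are bounded above and away from zero. We must bound the operator $Sf(g)=T_{K_g}f(g)$ independently of this choice. Put

$$\Omega_j=\{g\in\operatorname{supp}\mu:\ 2^j\le r(g)<2^{j+1}\}.$$

Only finitely many of these sets are nonempty. Let $\chi_j$ be the indicator of $\bigcup_{i<j}\Omega_i$.

*Step 1: Regularization.* For $t\ge0$ and $g\in\Omega_j$, choose $q_g\in\mathcal P$, measurably in $g$, such that

$$\int q_g\,p\,K_g\,(1+t\chi_j)\,d\mu=p(g)\qquad\text{for all }p\in\mathcal P. \tag{6}$$

Define $S_tf(g)=\int q_gK_gf\,d\mu$, so that $S_0=S$. In effect, $S_t$ adds the test points of smaller scales to the training set, with output zero and weight $t$.

Fix $g$, and give $\mathcal P$, modulo null polynomials, the inner product $\int pp'K_g\,d\mu$. The form $\int pp'K_g\chi_j\,d\mu$ is represented by an operator $H$ with $0\preceq H\preceq I$. For vectors $a,b$ that do not depend on $t$, we have $S_tf(g)=\langle(I+tH)^{-1}a,b\rangle$. Hence $\det(I+tH)\,S_tf(g)$ is a polynomial in $t$ of degree less than $D$. Its $D$th finite difference vanishes, which gives

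$$|Sf(g)|\le\sum_{t=1}^D\binom Dt(1+t)^D\,|S_tf(g)|. \tag{7}$$

It remains to bound $S_t$ for a fixed $t\in\{1,\dots,D\}$. We argue by duality. Fix $\psi\in L^2(\mu)$, let $\gamma_j=\|\psi\mathbf 1_{\Omega_j}\|$, and define

$$U_j=\int_{\Omega_j}\psi(g)\,q_gK_g\,d\mu(g),\qquad W_j=\int_{\Omega_j}|\psi(g)|\,|q_g|K_g^{1/2}\,d\mu(g).$$

Then $|U_j|\le W_j$, and $\int\psi\,S_tf\,d\mu=\int f\sum_jU_j\,d\mu$. The bound on $W_j$ in the next step justifies this and all later uses of Fubini's theorem.

*Step 2: A single scale.* Partition $\mathbb R^d$ into half-open cubes $Q$ of diameter $\rho2^j$. Let $\Lambda_Q$ be the sum of the squares of an orthonormal basis for the image of $\mathcal P$ in $L^2(\mu|_Q)$. Then, for almost every $g\in Q$ and all $p\in\mathcal P$,

$$p(g)^2\le\Lambda_Q(g)\int_Qp^2\,d\mu,\qquad\text{and}\qquad\int_Q\Lambda_Q\,d\mu\le D. \tag{8}$$

For $g\in Q\cap\Omega_j$, let $h(g)=\int q_g^2K_g\,d\mu$. Since $K_g\ge1/2$ on $Q$, (6) and (8) give $h(g)\le q_g(g)\le(2\Lambda_Q(g)h(g))^{1/2}$. Thus $h\le2\Lambda_Q$, and

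$$\int_{Q\cap\Omega_j}h\,d\mu\le2D. \tag{9}$$

Let $\phi_g$ be any measurable family of functions with $\phi_g=0$ outside $B(g,r(g))$. At each point, only a bounded number of cubes contribute to the integral on the left below. The Cauchy–Schwarz inequality therefore gives

$$\Big\|\int_{\Omega_j}\psi(g)\phi_g\,d\mu(g)\Big\|^2\le C\sum_Q\|\psi\mathbf 1_{Q\cap\Omega_j}\|^2\int_{Q\cap\Omega_j}\|\phi_g\|^2\,d\mu(g). \tag{10}$$

Together with (9), this shows that $\|W_j\|\le C\gamma_j$.

*Step 3: Splitting the weights.* For $s\ge0$, let $\lambda_s=2^{2^s}$ and $N_s=2^{s+1}$. Define

$$F_g^s(x)=\inf_{x'}\{K_g(x')+\lambda_s\|x-x'\|/r(g)\},\qquad K_g^s=F_g^s-F_g^{s-1},$$

with $F_g^{-1}=0$. The function $F_g^s$ is nonnegative and $\lambda_s/r(g)$-Lipschitz, and it increases with $s$. Only points with $\|x-x'\|\le r(g)/\lambda_s$ matter in the infimum, so $0\le K_g-F_g^s\le\omega(1/\lambda_s)$.

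It follows that $K_g=\sum_sK_g^s$ and that $K_g^s$ is $2\lambda_s/r(g)$-Lipschitz. Also $0\le K_g^s\le a_s$, where $a_0=1$ and $a_s=\omega(1/\lambda_{s-1})$ for $s\ge1$. By Cauchy condensation,

$$\sum_sN_sa_s\le2+8\sum_{k\ge1}\omega(2^{-k})\le2+12|\omega|. \tag{11}$$

Define $U_j^s$ like $U_j$, with $K_g^s$ in place of $K_g$. Then $U_j=\sum_sU_j^s$ in $L^2(\mu)$. Since $\sum_s(K_g^s)^2/a_s\le K_g$, (9) and (10) give

$$\sum_s\|U_j^s\|^2/a_s\le C\gamma_j^2. \tag{12}$$

*Step 4: Almost orthogonal residuals.* In the Hilbert space $L^2(\mu)\oplus L^2(t\mu)$, let

$$v_j=\big(U_j,\ \chi_jU_j-t^{-1}\psi\mathbf 1_{\Omega_j}\big),$$

so that $\|v_j\|\le C\gamma_j$. Write $\overline\phi=(\phi,\phi)$. If $i<j$, the second component of $v_i$ vanishes outside $\{\chi_j=1\}$. On that set, the second component of $v_j$ equals $U_j$. Therefore

$$\langle v_i,v_j\rangle=\langle v_i,\overline{U_j}\rangle=\sum_s\langle v_i,\overline{U_j^s}\rangle. \tag{13}$$

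Furthermore, $\langle v_i,\overline\phi\rangle=\int_{\Omega_i}\psi(g)\,\mathcal L_g\phi\,d\mu(g)$, where

$$\mathcal L_g\phi=\int q_gK_g(1+t\chi_i)\,\phi\,d\mu-\phi(g).$$

This functional depends only on the values of $\phi$ in $B(g,r(g))$. By (6), it vanishes on $\mathcal P$.

Take $g\in\Omega_i$ and $g'\in\Omega_j$, and let $c$ be the infimum of $K_{g'}^s$ over $B(g,r(g))$. Then

$$\mathcal L_g(q_{g'}K_{g'}^s)=\mathcal L_g\big(q_{g'}(K_{g'}^s-c)\big).$$

On that ball,

$$0\le K_{g'}^s-c\le\min(K_{g'},\,8\lambda_s2^{i-j})\le(8\lambda_s2^{i-j})^{1/2}K_{g'}^{1/2}.$$

Integrating over $g'$ and then over $g$ yields

$$|\langle v_i,\overline{U_j^s}\rangle|\le C(\lambda_s2^{i-j})^{1/2}\int\big(W_i+|\psi|\mathbf 1_{\Omega_i}\big)W_j\,d\mu\le C(\lambda_s2^{i-j})^{1/2}\gamma_i\gamma_j. \tag{14}$$

*Step 5: Summation.* Let $\Theta$ be the least number such that $\|\sum_{j\in J}v_j\|^2\le\Theta^2\sum_{j\in J}\gamma_j^2$ for every interval $J$ of integers. It is finite because there are finitely many scales. Fix $J$, put $\gamma^2=\sum_{j\in J}\gamma_j^2$, and expand the square using (13).

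The diagonal terms total at most $C\gamma^2$. By (14), the terms with $j-i>N_s$ total at most

$$C\gamma^2\sum_s\lambda_s^{1/2}2^{-N_s/2}=C\gamma^2\sum_s\lambda_s^{-1/2}\le C\gamma^2.$$

In the remaining terms, for fixed $j$ and $s$, the index $i$ runs over the interval $J\cap[j-N_s,j-1]$. Apply the definition of $\Theta$ to this interval. For a given $s$, each $i$ occurs for at most $N_s$ values of $j$. Cauchy–Schwarz in $j$, and then in $s$ using (11) and (12), bounds these terms by

$$C\Theta\gamma\sum_s\Big(N_s\sum_{j\in J}\|U_j^s\|^2\Big)^{1/2}\le C\Theta\gamma^2(1+|\omega|)^{1/2}.$$

Hence $\Theta^2\le C+C\Theta(1+|\omega|)^{1/2}$, and so $\Theta^2\le C(1+|\omega|)$. Since $\|\sum_jU_j\|\le\|\sum_jv_j\|\le\Theta\|\psi\|$, duality and (7) prove (2).

*Step 6: Convergence.* Partition $\mathbb R^d$ into cubes $Q$ of side $\delta$. For any $p_Q\in\mathcal P$, let $f_Q=(f-p_Q)\mathbf 1_{3Q}$. If $g\in Q$ and $K$ has radius at most $\delta$, then $T_Kf(g)-f(g)=T_Kf_Q(g)-f_Q(g)$. Applying (2) to each $f_Q$ gives

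$$\int\sup_{\text{radius}\le\delta}|T_Kf-f|^2\,d\mu\le C(1+|\omega|)\sum_Q\min_{p\in\mathcal P}\int_{3Q}(f-p)^2\,d\mu. \tag{15}$$

The square root of the last sum is a seminorm in $f$, bounded by $3^{d/2}\|f\|$. It tends to zero with $\delta$ when $f$ is continuous and compactly supported. By density, it does so for every $f\in L^2(\mu)$. The supremum on the left decreases as $\delta\downarrow0$, so it also tends to zero almost everywhere. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $\tilde y_K$ denote the fit that uses all $n+1$ pairs. Apply (2) to $\mu=\sum_{i=0}^n\delta_{X_i}$ and to the function whose value at each location is the average of the outputs there. This averaging leaves the fits unchanged and does not increase the sum of squares. Thus

$$\sum_{i=0}^n\sup_K\,(Y_i-\tilde y_K(X_i))^2\le C(1+|\omega|)\sum_{i=0}^nY_i^2.$$

By exchangeability, the term with $i=0$ has expectation at most $C(1+|\omega|)EY^2$.

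Suppose that $\ell=\ell_K(X_0)$ is finite. Moving the value of the training fit at $X_0$ by an amount $a$ increases the training sum of squares by $a^2/\ell$ at the least, and this is attained. The fit with the test pair included therefore minimizes $a^2/\ell+(Y_0-\hat y_K(X_0)-a)^2$. This gives the leave-one-out identity

$$Y_0-\hat y_K(X_0)=(1+\ell)\,(Y_0-\tilde y_K(X_0)),$$

and (4) follows. For radii at most $\delta$, apply (4) to the outputs $(Y_i-p_Q(X_i))\mathbf 1\{X_i\in3Q\}$ and sum over $Q$, as in (15). ∎

## APPENDIX C: PROOF OF THEOREM 3

Constants in this appendix may also depend on $\kappa$. Write $\ell_r$, $q_r$, and $w(r)$ for the leverage, representing polynomial, and weight vector of Section I at radius $r$. Because $K_r$ is nondecreasing in $r$, the leverage is nonincreasing. We first control the noise at all radii together.

*Lemma 1:* Fix the training inputs and the test point. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le b$. Then $Z_\eta=\sup_{r:\,\ell_r\le\eta}|\sum_iw_i(r)\xi_i|$ satisfies $EZ_\eta^4\le Cb^4\eta^2$.

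*Proof of Lemma 1:* Let $r<s$ with $\ell_r<\infty$. We have $K_r\le K_s\le1$ and $\sum_iw_i(r)q_s(x_i)=q_s(g)=\ell_s$. Summing over the points with $K_s(x_i)>0$ and using (1),

$$\|w(r)-w(s)\|^2\le\sum_i\frac{(w_i(r)-w_i(s))^2}{K_s(x_i)}\le\ell_r-2\ell_s+\ell_s=\ell_r-\ell_s. \tag{16}$$

Also $E(\sum_ic_i\xi_i)^4\le3b^4\|c\|^4$ for every vector $c$.

At each level $k\ge0$, divide $(0,\eta]$ into $2^k$ equal intervals. For each interval that contains some $\ell_r$, select one such radius. Link each selected radius to the one selected for the parent interval. By (16), the largest increment of $\sum_iw_i(r)\xi_i$ along a link at level $k$ has $L^4$ norm at most $(3\cdot2^k)^{1/4}b(2^{1-k}\eta)^{1/2}$.

These bounds sum to at most $Cb\sqrt\eta$. By (1), the value at level zero obeys the same bound. By (16), each $w(r)$ is the limit of the selected vectors along its chain, which proves the lemma. ∎

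Given $\varepsilon>0$, truncate and recenter the noise to write $Y=f(X)+\xi+\zeta$. Here $|\xi|\le b$ for some finite $b$, $E[\xi\mid X]=0$, and $E\zeta^2\le\varepsilon$. Let $\ell$ be the leverage at the selected radius. On the event $\ell\le2$, the estimate is the sum of the fits to these three parts at that radius.

Theorem 2 bounds the mean squared error of the first fit by $Ce_{\delta_n}(f(X))$, and the mean square of the third by $C\varepsilon$. The second is at most $Z_\eta$ in absolute value if $\ell\le\eta$, and at most $Z_2$ otherwise. Apply Lemma 1 conditionally on the inputs. For every $\eta>0$ we obtain

$$E(f_n(X_0)-f(X_0))^2\le Ce_{\delta_n}(f(X))+C\varepsilon+Cb^2\big(\eta+P(\ell>\eta)^{1/2}\big)+E\big[f(X_0)^2\mathbf 1\{\ell>2\}\big].$$

The first term tends to zero by Step 6 of Appendix A, and the last does so by (b). Letting $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$ proves consistency.

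For the final assertion, it suffices by monotonicity to treat the radius $h_n$. Including $X_0$ in the sample changes its leverage from $\ell$ to $\ell/(1+\ell)$, read as one if $\ell=\infty$. Apply (8) to the counting measure of all $n+1$ inputs. In each cube of diameter $\rho h_n$, the in-sample leverages sum to at most $2D$. By exchangeability, for every $a>0$,

$$E\Big[\frac{\ell_{h_n}}{1+\ell_{h_n}}\,\mathbf 1\{\|X_0\|\le a\}\Big]\le\frac{C(1+a/h_n)^d}{n+1}\longrightarrow0.$$

Since $a$ is arbitrary, (b) follows. ∎

## APPENDIX D: PROOF OF THEOREM 4

The function $k(t)=\kappa(1-t)$ is positive, continuous, concave, and nondecreasing on $(0,1]$. If (5) is finite, then $k(0+)=0$. By subadditivity, $k(\min(t,1))$ is then a Dini modulus for $\kappa$, which proves the first assertion.

Suppose now that (5) is infinite. It suffices to work in a two-dimensional plane, since the restrictions of $\mathcal P$ to that plane are its polynomials of degree at most $m$. We begin with a finite configuration.

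*Lemma 2:* For every $B\ge1$ there are a probability measure $\nu$ with finite support $V\subset\mathbb R^2$, a point $z\in V$, a set $G\subset V\setminus\{z\}$, and radii $r_g$ for $g\in G$, such that:

(i) $\nu(G)\ge B\nu(\{z\})$, and $G$ lies in the interior of the convex hull of $V$;

(ii) for each $g\in G$, no point of $V$ lies on the boundary of $B(g,r_g)$, the weighted Gram matrix of this neighborhood is nonsingular, and the fit of $\mathbf 1_{\{z\}}$ at $g$ exceeds $B/15$.

*Proof of Lemma 2:* Put $k_j=k(4^{-j-1})$. Divergence of (5) gives $\sum_jk_j=\infty$, and concavity gives $k_i\le4^{j-i}k_j$ for $i\le j$. Let the indices $i,j$ range over a finite interval of positive integers on which $4^j\ge2B$ and $\sum_jk_j\ge B^3$.

For small $\vartheta>0$, define

$$u_j=(\cos j\vartheta,\sin j\vartheta),\qquad b_j=u_j-(1,0),\qquad g_j=b_j+4^ju_j,\qquad z=(1,1).$$

Then $\|g_j-b_j\|=4^j<\|g_j-b_i\|$ for $i\ne j$. Choose $r_j\in(4^j,4^j+\vartheta)$ smaller than all of the latter distances. Thus $b_j$ lies in the $j$th open disc $B(g_j,r_j)$ and outside all the other closed discs. Let $K_j$ be the weight function of the $j$th disc, and put

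$$p_j(x)=(x-b_j)_2+B\,4^{-jm}\,(x-b_j)_1^m ,$$

where the outer subscripts denote coordinates.

As $\vartheta\to0$, we have $b_j\to0$, $g_j\to(4^j,0)$, and $r_j\to4^j$. Also $\|z-(4^j,0)\|\le4^j-1/2$. We may therefore fix $\vartheta$ so small that $g_i$ lies inside the $j$th open disc for $i\le j$, lies outside its closure for $i>j$, and

$$K_j(z)\ge k_j,\qquad1\le p_j(z)\le2,\qquad p_j(g_j)\ge B/2,\qquad|p_j(g_i)|\le2B\,4^{i-j}\quad(i\le j).$$

Place masses as follows.

1) Put mass one at $z$ and mass $k_j/B^2$ at each $g_j$.
2) For each $j$, put mass $M$ at each of $m^2+1$ distinct points of the curve $p_j=0$. Take them so close to $b_j$ that they lie in the $j$th open disc and outside the other closed discs.
3) Put unit masses at three points outside all the closed discs, whose triangle contains every $g_j$ in its interior.

After normalization, (i) holds with $G=\{g_j\}$.

The curve $p_j=0$ is the graph of a polynomial of degree $m$. The restriction of any $p\in\mathcal P$ to it is a polynomial in $x_1$ of degree at most $m^2$. If $p$ vanishes at the $m^2+1$ chosen points, it is therefore divisible by $p_j$, and so is a constant multiple of $p_j$. Since $p_j(z)\ne0$, the Gram matrix is nonsingular.

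As $M\to\infty$, the fit on the $j$th disc converges to the best fit among the multiples of $p_j$. This is $c_jp_j$, where

$$c_j=\frac{K_j(z)p_j(z)}{K_j(z)p_j(z)^2+B^{-2}\sum_{i\le j}K_j(g_i)\,k_i\,p_j(g_i)^2}.$$

The second term of the denominator is at most $4\sum_{i\le j}k_i16^{i-j}\le6k_j\le6K_j(z)$. Hence $c_j\ge1/7$, and the limiting fit at $g_j$ is at least $B/14$. A sufficiently large finite $M$ gives (ii). ∎

*The measure.* For $l=1,2,\dots$, take the configuration of Lemma 2 with $B=2^{l+1}/\varepsilon$ and repeat it $\lceil1/\nu(G)\rceil$ times. Number the resulting stages by $s=1,2,\dots$. Within each block of repetitions, the masses $\nu(G)$ total between one and two. Therefore

$$B_s\to\infty,\qquad\sum_s\nu_s(G_s)=\infty,\qquad\sum_s\nu_s(\{z_s\})\le\varepsilon.$$

Draw independent *digits* $\alpha_s\sim\nu_s$, and let $\mu$ be the distribution of $X=\sum_s\sigma_s\alpha_s$. Let $A$ be the set of points for which $\alpha_s=z_s$ at some stage. Choose the scales $\sigma_s>0$ successively, decreasing so rapidly that the following hold.

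- The series converges uniformly, and $X$ determines its digits.
- The radii $\sigma_sr_g$, for $g\in G_s$, tend uniformly to zero. A disc with such a radius, centered in the support, meets only points that share the first $s-1$ digits of its center.
- The rescaled tail $\sum_{s'>s}(\sigma_{s'}/\sigma_s)\alpha_{s'}$ has norm at most $\tau_s$. The tolerance $\tau_s>0$ is specified below and depends only on the $s$th configuration.

Then $\mu(A)\le\varepsilon$. Call stage $s$ *good* for a point if its digit $\alpha_s$ belongs to $G_s$. By the second Borel–Cantelli lemma, almost every point has infinitely many good stages.

*Proof of 1).* Let $g\notin A$ have a good stage $s$, and use the radius $\sigma_sr_{\alpha_s}$. Condition on the first $s-1$ digits, translate, and rescale by $1/\sigma_s$. The resulting measure is $\nu_s$ with each atom spread over a set within distance $\tau_s$ of it. The center of the disc is also displaced by at most $\tau_s$.

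The mean of $f$ is one on the set replacing $z_s$. By independence of the digits, it has a common value $\eta_s\le\varepsilon$ on all the other sets. As $\tau_s\to0$, the weighted Gram matrix and moment vector approach those of the finite configuration with outputs $\eta_s+(1-\eta_s)\mathbf 1_{\{z_s\}}$. This approximation is uniform in the later stages, because $f$ is bounded and the weight function is continuous at each atom.

The limiting Gram matrix is nonsingular, and the fit reproduces constants. For sufficiently small $\tau_s$, the fit at $g$ is therefore at least

$$(1-\eta_s)B_s/15-1\ge B_s/30-1.$$

This tends to infinity along the good stages, proving 1).

*Proof of 2).* Using (i), take $\tau_s$ also small enough that a point with good stage $s$ is enclosed by any selection of one point from each of the sets just described. These sets have positive measure, and they approach the point as $s\to\infty$.

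Let $\bar r_l(g)$ be the radius used above at the first good stage $s\ge l$ of $g$. On the null set where there is none, let $\bar r_l(g)=1/l$. Then $\sup_g\bar r_l(g)\to0$.

Fix $l$, and let $n\to\infty$. For almost every $g$, the strong law of large numbers shows that, almost surely, the sample fit at radius $\bar r_l(g)$ converges to the population fit and the leverage tends to zero. By considering a much later good stage, we also see that training points of weight at least $1/2$ eventually enclose $g$.

Hence there is an $n_l$ such that, for every $n\ge n_l$, the following hold together at $X_0$ with probability at least $1-1/l$: the two fits differ by at most one, the leverage is at most $1/l$, and the test point is enclosed as stated. Choose $l(n)\to\infty$ with $n\ge n_{l(n)}$ for all large $n$. The rule $R_n=\bar r_{l(n)}$ has all the properties asserted in 2). ∎
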